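# Efficiency Bounds Under Informative Sampling When the Weights Are Calibrated on Withheld Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficiency theory for informative sampling takes the recorded weight to be the reciprocal of the inclusion probability. The weight in a public-use file has usually been raked, often on variables that the analyst never sees. We ask what then becomes of the efficiency bound. For a mean subject to nonresponse, with or without frame covariates or external summary statistics, we derive the limit experiment of the released file and the exact minimax bound over withheld calibrations. It equals the known bound plus an explicit penalty, and one withheld variable suffices to force it. Under raking, the penalty is positive outside degenerate cases and can be arbitrarily large, although no test can consistently detect the calibration responsible. We construct a double-robust estimator and a confidence interval that attain the new bound. When response does not depend on the weight, exactly one calibration function removes the penalty for every population.

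## 1. Introduction

Most survey data are analyzed by people who did not design the survey. They receive a column of weights, but not all of the variables from which it was built. The weights may then be related to the outcome, and the sampling is informative.

Morikawa, Terada and Kim (2025) treated the weight $W$ as a random variable and obtained semiparametric efficiency bounds under Poisson sampling. Morikawa, Beppu and Aida (2023) added nonresponse and, using Hu et al. (2022), external summary statistics. Chiba and Morikawa (2026) have since treated dependent, non-informative designs. In all of this work the weights are those of the design. However, the weights of the National Health and Nutrition Examination Survey, to which Morikawa et al. (2023) apply their method, are adjusted to population totals before release (Chen et al., 2020). A designer who withholds variables used for sampling may equally withhold variables used for adjustment.

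Calibration is well understood when its variables are available. The variance is then that of a regression residual (Deville and Särndal, 1992), although the regression coefficient need not be the optimal one (Montanari, 1987). Users of public files normally ignore the adjustment (Lumley, 2024), and the usual concern is that their standard errors are too large (Shook-Sa et al., 2017). To our knowledge, there is no efficiency theory for an analyst who does not see the calibration variables.

We provide one. In the simplest case, with full response and known population size, the bound of Morikawa et al. (2025) for $E(Y)$ is
$$
\operatorname{var}(Y)+\min_c E\{(W-1)(Y-c)^2\}.
$$
If the weights may have been raked on withheld variables, we show that the exact minimax bound is
$$
\operatorname{var}(Y)+\inf_{c,\,t} E\left[\frac{(Y-c)^2}{4t\{1-t(W-1)\}}\right],\qquad 0<t<\frac1{\operatorname{ess\,sup}(W-1)}.
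$$
The lower bound applies to all estimators, and we obtain it in all three settings of Morikawa et al. (2023). Their proposal to let the response probability depend on $W$ produces a further term, which is absent from the classical residual formula.

Two of our tools are borrowed. The likelihood argument follows the idea of Le Cam and Yang (1988) that local asymptotic normality survives a loss of information, although our records are dependent. The passage from a maximum over a sphere to a minimum over a scalar is the duality of the trust-region problem (Moré and Sorensen, 1983).

## 2. Basic Setup

### 2.1 Notation

Let $Y$ be an outcome, $X$ and $Z$ covariates, $W$ the design weight, $\delta$ the sampling indicator, $R$ the response indicator and $H$ a vector of calibration variables. The population consists of $N$ independent copies of these variables, and $N$ is known. The target is $\theta=E(Y)$, and $m=E(Y\mid X,Z,W)$.

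**Condition 1.** $P(\delta=1\mid X,Y,Z,W,R,H)=1/W$ and $P(R=1\mid X,Y,Z,W,H)=\pi(X,Z,W)$.

Without $H$, these are the assumptions of Morikawa et al. (2023), whose three settings we retain.

- In Setting 1, $X$ is known for all units, and we put $X_0=X$.
- In Setting 2, $X$ is known only for sampled units, and $X_0$ is a constant.
- Setting 3 adds to Setting 2 an independent summary $\tilde\tau\sim N(\tau,\Gamma/N)$ of $\tau=E(D)$. Here $D=D(X,Z)$, and $\Gamma$ is known and positive definite.

Before calibration, the record of a unit is $O=(X_0,\delta,\delta X,\delta Z,\delta W,\delta R,\delta RY)$.

Fix a compact interval $I\subset(1,\infty)$. We call a function *smooth* if it and its first two derivatives in $w$ are bounded for $w\in I$.

**Condition 2.** The support of $W$ lies in the interior of $I$. The variables $Y$ and $D$ are bounded, $m$ and $\pi$ are smooth, and $\pi$ is bounded away from zero.

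### 2.2 Calibration on withheld variables

Let $g$ be a known, three times continuously differentiable function with $g'>0$. The designer releases the weights
$$
\tilde W_i=g^{-1}\{g(W_i)+\hat\lambda^\top H_i\},\qquad\text{where}\quad \sum_{i=1}^N\delta_i\tilde W_iH_i=\sum_{i=1}^N H_i. \tag{1}
$$
Raking is the case $g(w)=\log w$. The analyst receives the records $\tilde O_i$ in which $\tilde W_i$ replaces $W_i$.

We write $H=(H_1,H_2)$. The *disclosed* part $H_1$ is a fixed, known, bounded function of $X_0$. It may be empty, and $H_1=1$ makes the weights sum to $N$. The *withheld* part $H_2$ is not released, nor are its totals, $\hat\lambda$ or the design weights. We consider two assumptions about it:

- Model A: $H_2$ is unrestricted, and we put $L=(X,Y,Z,W)$.
- Model B: $H_2$ is independent of $Y$ given $L=(X,Z,W)$.

In either model, $\mathcal H$ is the class of all such $H$ for which $H_2$ is bounded, of any finite dimension, and $E(HH^\top)$ is nonsingular. It includes $H=H_1$.

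Put $V=g(W)$. We say that $V$ has *finite information given $T$* if, conditionally on $\delta=1$ and $T$, it has a density $\mu(v\mid T)$ whose square root is absolutely continuous on the real line, with $E\{\int(\partial_v\mu^{1/2})^2dv\mid\delta=1\}<\infty$.

**Condition 3.** $V$ has finite information given $(X,Y,Z,R)$.

This condition says that the weight really is random from the analyst's point of view.

**Definition 1.** A calibration $H\in\mathcal H$ is *diffuse* if

1. $V$ has finite information given $(X,Y,Z,R,H)$; and
2. $H_2=H_2^\circ+\epsilon$, where $\epsilon$ is bounded, has mean zero and a bounded density, and is independent of $(X,Y,Z,W,R,\delta,H_2^\circ)$.

Our lower bounds use only diffuse calibrations, whereas our upper bounds hold on all of $\mathcal H$.

Local alternatives are indexed by the scores $s=s_1(X,Y,Z,W)+(R-\pi)s_2(X,Z,W)$, with $s_1,s_2$ smooth and $E(s_1)=0$. Under $P_{s,H}$, each unit has density
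$$
(1+N^{-1/2}s_1)\{1+N^{-1/2}(R-\pi)s_2\}
$$
with respect to the true law. This preserves Condition 1 and the law of $H$ given $L$. The target becomes $\theta_s=\theta+N^{-1/2}E(Ys)$, and $\tau$ changes in the same way.

## 3. Semiparametric Efficiency Bounds

### 3.1 Efficiency bound for a given calibration

Define
$$
a=W-1,\qquad q=\frac1{Wg'(W)},\qquad r=\frac aq,\qquad \kappa=\operatorname{ess\,sup}r .
$$
For raking, $q=1$ and $r=W-1$. Let $\langle f_1,f_2\rangle=E(qf_1f_2)$, with norm $\|\cdot\|$. Let $\Pi_H$ be the orthogonal projection, in this inner product, onto the span of the components of $H$.

Let $\alpha=(c,b)$, where $c$ is a square-integrable function of $X_0$ and $b$ is a vector, taken to be zero in Settings 1 and 2. With $Y^\dagger=m+R(Y-m)/\pi$, consider
$$
\tilde\theta_\alpha=\frac1N\sum_{i=1}^N\left\{\delta_i\tilde W_i(Y_i^\dagger-b^\top D_i)+(1-\delta_i\tilde W_i)c(X_{0i})\right\}+b^\top\tilde\tau, \tag{2}
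$$
where $m$ and $\pi$ are evaluated at the released weight. Put $Y_L=E(Y\mid L)$ and
$$
u_\alpha=Y_L-c-b^\top D,\qquad k=W\,\frac{\partial\log\pi}{\partial w}\,(Y_L-m),
$$
$$
K(b)=\operatorname{var}(Y-b^\top D)+b^\top\Gamma b+E\{W(\pi^{-1}-1)(Y-m)^2\}+E\{a(Y-Y_L)^2\}.
$$

Without calibration, (2) has asymptotic variance $\sigma_0^2(\alpha)=K(b)+E(au_\alpha^2)$. Its minimum $\sigma_0^2$, attained at a unique $\alpha_0$, is the efficiency bound of Morikawa et al. (2023) in each setting. With calibration, the relevant quantities are
$$
\sigma^2(\alpha,H)=K(b)+E\left[a\{u_\alpha-\Pi_H(u_\alpha-k)\}^2\right],\qquad \sigma^2(H)=\inf_\alpha\sigma^2(\alpha,H). \tag{3}
$$

**Theorem 1.** *Assume Conditions 1–3 and let $H\in\mathcal H$.*

*(i) For every $\alpha$ and $s$, $N^{1/2}(\tilde\theta_\alpha-\theta_s)$ converges in distribution under $P_{s,H}$ to $N\{0,\sigma^2(\alpha,H)\}$.*

*(ii) If $H$ is diffuse, then $\sigma^2(H)$ is the efficiency bound for the released data. The limit law of any regular estimator has $N\{0,\sigma^2(H)\}$ as a convolution factor. For any estimator $T_N$ and any bounded subconvex loss $\mathcal L$,*
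$$
\sup_{S\text{ finite}}\ \liminf_{N\to\infty}\ \max_{s\in S}E_{s,H}\,\mathcal L\{N^{1/2}(T_N-\theta_s)\}\ \ge\ E\,\mathcal L[N\{0,\sigma^2(H)\}].
$$

*(iii) If $H$ is diffuse, the laws of the released data under $P_{s,H}$ and $P_{0,H_1}$ are mutually contiguous.*

Part (ii) holds even for an analyst who knows the law of $H$ given $L$. By part (iii), no test can consistently detect that $H_2$ was used. Moreover, a statistic that converges to a constant has the same limit whether or not $H_2$ was used. Thus $\sigma^2(H)$ cannot in general be estimated, and the analyst must guard against the worst case.

**Remark 1.** We have $k=0$ in Model B, and also whenever $\pi$ does not depend on $w$. Formula (3) is then the classical residual variance. Otherwise, the released weight carries a trace of $Y$ of order $N^{-1/2}$. Response probabilities evaluated at that weight are correlated with the residuals, and $k$ accounts for this.

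### 3.2 Minimax bound

For $0<t<1/\kappa$, define
$$
J(\alpha,t)=\sigma_0^2(\alpha)+E\left[a\,\frac{\{(2tr-1)u_\alpha+k\}^2}{4tr(1-tr)}\right], \tag{4}
$$
and put $J(\alpha)=\inf_tJ(\alpha,t)$ and $\sigma_*^2=\inf_\alpha J(\alpha)$. None of these quantities involves $H$.

**Theorem 2.** *Assume Conditions 1–3. In each setting, in either model and for every disclosed part $H_1$,*
$$
\inf_\alpha\sup_{H\in\mathcal H}\sigma^2(\alpha,H)=\sup_{H\in\mathcal H}\sigma^2(H)=\sigma_*^2 .
$$
*The second supremum is unchanged when restricted to diffuse calibrations with scalar $H_2$. Moreover, $\sigma^2(\alpha,H)\le J(\alpha)$ for all $\alpha$ and $H$, and $J(\alpha)$ has a unique minimizer $\alpha_*=(c_*,b_*)$.*

Together with Theorem 1(ii), this identifies $\sigma_*^2$ as the local asymptotic minimax bound over all estimators. We next compare it with $\sigma_0^2$.

**Corollary 1.** *Assume Conditions 1–3.*

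*(i) We have $\sigma_*^2\ge\sigma_0^2$, with equality if and only if $k=(1-2tr)u_{\alpha_0}$ almost surely for some $t\in[0,1/\kappa]$.*

*(ii) Suppose that $k=0$. Under raking, $\sigma_*^2>\sigma_0^2$ unless $u_{\alpha_0}=0$ almost surely. Equality holds for every population with $k=0$ if and only if $g$ is an affine function of $\log(1-1/w)$.*

*(iii) We have $\sigma_*^2\ge\inf_\alpha\{K(b)+\kappa\|u_\alpha-k\|^2/4\}$. If $k=0$ and $\kappa_0=\operatorname{ess\,inf}r$, then $\sigma_*^2\le\sigma_0^2(\kappa+\kappa_0)^2/(4\kappa\kappa_0)$.*

Consider raking in Model B and Setting 1, without $Z$. The penalty vanishes exactly when $E(Y\mid X,W)=E(Y\mid X)$, so it is caused by the informativeness of the sampling. For raking in Settings 1 and 2, part (iii) gives
$$
\sigma_*^2\ge \tfrac14\operatorname{ess\,sup}(W-1)\,E\{\operatorname{var}(m\mid X_0)\}.
$$
Unlike $\sigma_0^2$, therefore, $\sigma_*^2$ is not controlled by any moment of $W$.

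**Remark 2.** The function $\log(1-1/w)$ rakes the probabilities of exclusion from the sample. It is known to be design-optimal under Poisson sampling (Kwon, Kim and Qiu, 2024). Corollary 1 adds that no other $g$ protects the uninformed analyst, and that even this one generally fails when $k\ne0$. The last factor in part (iii) is the Kantorovich constant, familiar from the inefficiency of least squares (Bloomfield and Watson, 1975).

**Remark 3.** Suppose that $k=0$ and that the infimum over $t$ is attained. The least favorable variable in our proof is then, up to a small perturbation, proportional to $u_{\alpha_*}(1-2tr)/(1-tr)$. Raking is most harmful when the relation between the withheld variable and the outcome changes sign between small and large weights.

## 4. Adaptive Estimator

### 4.1 Minimax estimator

Let $\hat\pi$ and $\hat m$ be parametric working models fitted to the released file. They are assumed to satisfy the standard Condition S1 of the supplementary material. Restrict $c$ to the span of a vector $B(X_0)$ of bounded, linearly independent functions, with $B=1$ in Settings 2 and 3. Let $\alpha_B$ minimize $J(\alpha)$ under this restriction.

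To form $\hat J(\alpha,t)$, replace $(W,\pi,m)$ in (4) by $(\tilde W,\hat\pi,\hat m)$. Replace each expectation by the average over respondents with weights proportional to $\tilde W_i/\hat\pi_i$. Let $\hat\kappa$ be the largest value of $r(\tilde W_i)$ in the sample, and set
$$
\hat J(\alpha)=\inf_{0<t<1/\hat\kappa}\hat J(\alpha,t),\qquad \hat\alpha\in\operatorname*{arg\,min}_\alpha\hat J(\alpha),\qquad \hat\sigma^2=\hat J(\hat\alpha).
$$
This program is jointly convex in $(\alpha,t)$. Our estimator $\hat\theta$ is (2) evaluated at $(\hat\alpha,\hat\pi,\hat m)$.

**Theorem 3.** *Assume Conditions 1–3 and S1, and let $H\in\mathcal H$. If either working model is correct, then $\hat\theta$ is consistent. If both are correct, then under every $P_{s,H}$,*
$$
N^{1/2}(\hat\theta-\theta_s)\to N\{0,\sigma^2(\alpha_B,H)\},\qquad \hat\sigma^2\to J(\alpha_B)\ge\sigma^2(\alpha_B,H),
$$
*in distribution and in probability, respectively. In Settings 2 and 3, $J(\alpha_B)=\sigma_*^2$. In Setting 1, the same holds if $c_*$ lies in the span of $B$, and $J(\alpha_B)\to\sigma_*^2$ as the distance from $c_*$ to that span tends to zero.*

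With several candidate models for $\pi$ and for $m$, one may select from each list the model with the smallest residual sum of squares. If a list contains a correct model, a correct one is selected with probability tending to one. The estimator is then multiple-robust.

### 4.2 Confidence intervals

Fix $z>0$ and the nominal level $2\Phi(z)-1$. When both working models are correct, the interval $\hat\theta\pm z\hat\sigma N^{-1/2}$ has at least this limiting coverage for each $H\in\mathcal H$. The length determined by $\sigma_*$ cannot be reduced, even in files for which nothing was withheld.

**Theorem 4.** *Assume Conditions 1–3.*

*(i) Suppose that an interval has asymptotic coverage of at least $2\Phi(z)-1$ under $P_{s,H}$ for every $s$ and every diffuse $H$. If $N^{1/2}$ times its length converges in probability to a constant $2z\sigma$ under $P_{0,H_1}$, then $\sigma\ge\sigma_*$.*

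*(ii) Let $H_1$ be empty. Take any estimator that equals $\tilde\theta_{\alpha_0}+o_p(N^{-1/2})$ in the absence of calibration, with any variance estimator that is consistent in that case. The infimum over diffuse $H$ of the limiting coverage of its Wald interval is at most $2\Phi(z\sigma_0/\sigma_*)-1$.*

Part (ii) covers every estimator that is efficient in the model of Morikawa et al. (2023), however it is computed.

## 5. Numerical Illustration

Consider raking in Setting 2 and Model A, with full response and $Y$ independent of $W$. Let $W=2+MQ$, where $Q\sim\mathrm{Beta}(3,j)$ and $j\ge5$. As $M\to\infty$, so that the sampling fraction becomes small,
$$
\frac{\sigma_*^2}{\sigma_0^2}\to\frac1{E(Q)}\inf_{0<x<1}E\left\{\frac1{4x(1-xQ)}\right\}=\frac{(j+2)(j+3)}{12(j-1)} .
$$
The convergence follows from the clipping argument in §B.5. The expectation is convex in $x$, and its derivative at $x=1$ has the sign of $5-j$, so the infimum is its value at $x=1$.

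Here $\alpha_*=\alpha_0$, so the coverage bound in Theorem 4(ii) is exact. The following entries evaluate these formulas and are not simulation results.

| $j$ | Largest weight divided by $E(W)$ | $\sigma_*^2/\sigma_0^2$ | Worst coverage of the usual 95% interval |
|---|---|---|---|
| 5 | 2.67 | 1.17 | 93.0% |
| 9 | 4 | 1.38 | 90.5% |
| 21 | 8 | 2.30 | 80.4% |
| 57 | 20 | 5.27 | 60.7% |

For large $j$, the least favorable variable involves rare units with large weights. These limits may then be approached only in very large samples.

## 6. Discussion

Ignoring an undisclosed raking step is not in general conservative, and Theorem 2 gives the exact allowance that an analyst must make for it. The designer can remove the need for this allowance by releasing the design weights or, when $k=0$, by calibrating on the scale $\log(1-1/w)$.

Our results have several limitations. First, they concern a mean under Poisson sampling, with calibration carried out on the whole sample before any nonresponse adjustment. Second, Condition 3 excludes designs with a few distinct weights, for which the adjustment is visible in the file. Third, the limits are taken for each fixed calibration, and we do not claim uniformity over $\mathcal H$. Finally, exact attainment in Setting 1 requires a correct working model for $c_*$, as it does in Morikawa et al. (2023).

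## Supplementary Material

### A. Additional regularity condition

**(S1)** The working models are $\pi(x,z,w;\beta)$ and $m(x,z,w;\beta)$, and the estimator computed from the released file satisfies $\hat\beta=\beta^*+O_p(N^{-1/2})$. For $w\in I$ and $\beta$ near $\beta^*$, both functions and their derivatives in $(w,\beta)$ up to order two are bounded. The response model is at most one and is bounded away from zero.

Under Condition 3, $W$ has a conditional density given $(X,Z)$. Smooth functions that agree almost surely therefore have the same derivative in $w$ almost surely. In particular, $k$ does not depend on the version of $\pi$.

### B. Technical proofs

For mean-zero $f$, write $\mathbb G_Nf=N^{-1/2}\sum_if_i$. Put $A=E(qHH^\top)$ and $e_\alpha=u_\alpha-\Pi_H(u_\alpha-k)$. The variables $a$, $q$ and $r$ are bounded above and away from zero.

#### B.1 Proof of Theorem 1(i)

Since $dW/dV=Wq$, the map
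$$
M_N(l)=N^{-1/2}\sum_i\delta_i\{g^{-1}(V_i+N^{-1/2}l^\top H_i)-W_i\}H_i
$$
converges in probability to $Al$, together with its derivative, uniformly on compact sets. When the sampled $H_i$ have full rank, it is the gradient of a strictly convex function. Equation (1) reads $M_N(N^{1/2}\hat\lambda)=\mathbb G_N\{(1-\delta W)H\}$. Hence it has a unique solution with probability tending to one, and
$$
N^{1/2}\hat\lambda=A^{-1}\mathbb G_N\{(1-\delta W)H\}+o_p(1). \tag{5}
$$

Let $f_\alpha(O)=\delta W(Y^\dagger-b^\top D-c)+c+b^\top\tau-\theta$, so that
$$
\tilde\theta_\alpha-\theta=N^{-1}\sum_if_\alpha(\tilde O_i)+b^\top(\tilde\tau-\tau).
$$
For a sampled unit,
$$
\partial_wf_\alpha=Y^\dagger-b^\top D-c+W\{(1-R/\pi)\partial_wm-R\pi^{-2}(Y-m)\partial_w\pi\}.
$$
Averaging over $\delta$ and $R$, and then over $Y$ given $(L,H)$, gives
$$
E(\delta WqH\,\partial_wf_\alpha)=E\{qH(u_\alpha-k)\}. \tag{6}
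$$
By Taylor expansion, (5) and (6),
$$
N^{1/2}(\tilde\theta_\alpha-\theta)=\mathbb G_NF_\alpha+N^{1/2}b^\top(\tilde\tau-\tau)+o_p(1),
$$
where
$$
\begin{aligned}
F_\alpha&=f_\alpha+(1-\delta W)\Pi_H(u_\alpha-k)\\
&=\{Y-\theta-b^\top(D-\tau)\}+\delta W(R/\pi-1)(Y-m)\\
&\qquad+(\delta W-1)(Y-Y_L)+(\delta W-1)e_\alpha .
\end{aligned}
$$
The four terms are uncorrelated, so $E(F_\alpha^2)+b^\top\Gamma b=\sigma^2(\alpha,H)$. The last three are orthogonal to every score $s$, and so is $F_\alpha-f_\alpha$. Therefore
$$
E(F_\alpha s)=E(f_\alpha s)=E(Ys)-b^\top E(Ds). \tag{7}
$$
Le Cam's third lemma completes the proof. ∎

#### B.2 Proof of Theorem 1(ii) and (iii)

*Step 1: an equivalent file.* Let $\zeta$ be an independent standard normal vector with the dimension of $H_1$. Add $N^{-1/2}\zeta^\top H_{1i}$ to each $g(\tilde W_i)$, and call the result the perturbed file. The totals of $H_1$ are known. By uniqueness of the solution, calibrating the perturbed file on $H_1$ alone returns the released file with probability tending to one. It therefore suffices to prove the lower bounds and contiguity for perturbed files.

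Put $\bar H=H-(1-\delta)(0,\epsilon)$ and $\xi=(X,Y,Z,V,R,\delta,\bar H)$, and let $P$ be the law of $\xi$. Let $\xi^\lambda$ denote $\xi$ with $V$ replaced by $V+\delta\lambda^\top H$. The perturbed file consists of the observed parts of
$$
\xi_i'=\xi_i^{\Lambda/\sqrt N},\qquad \Lambda=N^{1/2}\hat\lambda+(\zeta,0).
$$

*Step 2: the conditional law of $\Lambda$.* Put $\psi=A^{-1}(1-\delta W)\bar H$ and $E_N=N^{-1/2}\sum_i(1-\delta_i)\epsilon_i$. Then
$$
\Lambda=M_N^{-1}\{A\mathbb G_N\psi+(0,E_N)\}+(\zeta,0).
$$
Given $\xi_1,\dots,\xi_N$, the $\epsilon_i$ of the unsampled units are independent copies of $\epsilon$. For summands with a density and finite variance, the central limit theorem holds in total variation (Prokhorov, 1952). Thus $E_N$ converges conditionally, in total variation, to $N\{0,P(\delta=0)\operatorname{var}(\epsilon)\}$.

The map $(\zeta,E_N)\mapsto\Lambda-\mathbb G_N\psi$ converges in probability, with its derivative and uniformly on compact sets, to $(\zeta,e)\mapsto A^{-1}(0,e)+(\zeta,0)$. This linear map is invertible because the lower diagonal block of $A^{-1}$ is positive definite. By a change of variables and Scheffé's lemma, the conditional law of $\Lambda$ is within $o_p(1)$ in total variation of $N(\mathbb G_N\psi,\Sigma)$, where
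$$
\Sigma=P(\delta=0)A^{-1}\operatorname{var}\{(0,\epsilon)\}A^{-1}+\operatorname{var}\{(\zeta,0)\}
$$
is positive definite.

The conditional law does not depend on $s$, so by contiguity the same holds under $P_{s,H}$. From now on we may take it to be exactly $N(\mathbb G_N\psi,\Sigma)$. Let $n_\Sigma$ denote the $N(0,\Sigma)$ density.

*Step 3: the joint density.* By Definition 1, the law $P^\lambda$ of $\xi^\lambda$ is differentiable in quadratic mean at zero, with score
$$
\ell=-\delta H\,\partial_v\log\mu(V\mid X,Y,Z,R,H).
$$
For $f=s$, $\psi$ or $f_\alpha$, the second moment of $f(\xi^\lambda)$ is bounded near $\lambda=0$. The derivative of $Ef(\xi^\lambda)$ at zero is therefore $E(f\ell^\top)$. This gives
$$
E(\psi\ell^\top)=-\mathrm{Id},\qquad E(f_\alpha\ell)=E\{qH(u_\alpha-k)\}. \tag{8}
$$
Also, $E(\psi s)=0$ by Condition 1.

With respect to $dl\times P^N$, the absolutely continuous part of the law of $(\Lambda,\xi_1',\dots,\xi_N')$ has density
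$$
\rho_{N,s}=\prod_i\frac{dP^{\lambda}}{dP}(\xi_i')\ \prod_i\frac{dP_s}{dP}\{(\xi_i')^{-\lambda}\}\ n_\Sigma\Big[l-N^{-1/2}\sum_i\psi\{(\xi_i')^{-\lambda}\}\Big],\qquad \lambda=\frac l{\sqrt N}.
$$
Fix $l$ and work under $P^N$. Up to $o_p(1)$:

- the logarithm of the first product is $\mathbb G_N(l^\top\ell)-E(l^\top\ell)^2/2$;
- that of the second is $\mathbb G_Ns-l^\top E(s\ell)-E(s^2)/2$;
- the argument of $n_\Sigma$ is $-\mathbb G_N\psi$, by (8).

Hence $\rho_{N,s}=\rho_s(l,\mathbb G_N)+o_p(1)$, where
$$
\rho_s(l,\mathbb G)=\exp\left\{\mathbb G(s+l^\top\ell)-\tfrac12E(s+l^\top\ell)^2\right\}n_\Sigma(\mathbb G\psi).
$$

Let $\mathbb G$ now be the Gaussian limit of $\mathbb G_N$, and let $\mathcal F$ be the space of mean-zero, square-integrable functions of $O$. With an independent $\omega\sim N(0,\Sigma)$, define
$$
\mathbb Y_s(f)=E(fs)+\mathbb Gf+E(f\ell)^\top(\mathbb G\psi+\omega),\qquad f\in\mathcal F. \tag{9}
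$$
For a bounded function $h$ of finitely many coordinates $f\in\mathcal F$, the Cameron–Martin formula and (8) give
$$
\begin{aligned}
\int E\{\rho_s(l,\mathbb G)h(\mathbb Gf)\}\,dl&=\int E\left[n_\Sigma(\mathbb G\psi-l)\,h\{\mathbb Gf+E(fs)+l^\top E(f\ell)\}\right]dl\\
&=Eh\{\mathbb Y_s(f)\}.
\end{aligned}
$$
Thus $\Psi_s=E\{\int\rho_s(l,\mathbb G)\,dl\mid\mathbb Gf,\ f\in\mathcal F\}$ is the density of the law of $\mathbb Y_s$ with respect to that of $\mathbb G$ on $\mathcal F$. It is positive and has mean one.

*Step 4: removing the unobserved variables.* Put $\rho_s^M=1(|l|\le M)\min(\rho_s,M)$. By bounded convergence,
$$
\int E\{\rho_s^M(l,\mathbb G_N)-\rho_{N,s}\}_+\,dl\to0,\qquad \int E\rho_s^M(l,\mathbb G_N)\,dl\to1-\varepsilon_M,
$$
where $\varepsilon_M\to0$ as $M\to\infty$. The joint law of Step 3 is therefore within $\varepsilon_M+o(1)$, in total variation norm, of the measure with density $\rho_s^M(l,\mathbb G_N)$.

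Let $\Psi_{N,s}$ be the likelihood ratio of the perturbed file with respect to the true law of $O_1,\dots,O_N$. Taking marginals gives
$$
E\left|\Psi_{N,s}-E\left\{\int\rho_s^M(l,\mathbb G_N)\,dl\ \Big|\ O_1,\dots,O_N\right\}\right|\le\varepsilon_M+o(1).
$$
The integral is a bounded continuous function of $\mathbb G_NU$, where $U=(s,\ell,\psi)$. Given the $O_i$, Lindeberg's theorem shows that $\mathbb G_N\{U-E(U\mid O)\}$ converges to $N[0,E\{\operatorname{var}(U\mid O)\}]$. Up to $o_p(1)$, the conditional expectation is thus a bounded continuous function of $\mathbb G_NE(U\mid O)$. The same function of $\mathbb GE(U\mid O)$ equals $E\{\int\rho_s^M(l,\mathbb G)\,dl\mid\mathbb Gf,\ f\in\mathcal F\}$.

Letting $M\to\infty$, we conclude that $\Psi_{N,s}$ converges in distribution to $\Psi_s$, jointly for finitely many $s$.

By Le Cam's first lemma, the perturbed and uncalibrated files are mutually contiguous. By Condition 3, the argument also applies to $H=H_1$, with $\epsilon$ absent. Together with Step 1 and the independent Gaussian shift of $\tilde\tau$, this proves (iii). It also shows that the experiments of the perturbed file converge to the experiment (9).

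*Step 5: the bound.* The covariance form of (9) is
$$
\Omega(f)=E\{f+E(f\ell)^\top\psi\}^2+E(f\ell)^\top\Sigma\,E(f\ell).
$$
Since $\Sigma$ is positive definite, $\Omega(f)$ is bounded above and below by multiples of $E(f^2)$. Give the pairs $(f,b)$ the squared Hilbert norm $\Omega(f)+b^\top\Gamma b$. The mean functional $(f,b)\mapsto E(fs)+b^\top E(Ds)$ is continuous, so it has a representer that is linear in $s$. The limit experiment, including $\tilde\tau$, is the Gaussian shift indexed by these representers.

We apply the convolution and minimax theorems for asymptotically normal experiments (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5). They give the two assertions of (ii), with variance equal to the smallest squared norm of a pair representing the derivative of the target. Such a pair satisfies
$$
E(fs)+b^\top E(Ds)=E(Ys)\quad\text{for all }s. \tag{10}
$$

By (7), each $(f_\alpha,b)$ solves (10). To see that there are no other solutions, let
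$$
f=\delta Rf_1(X,Y,Z,W)+\delta(1-R)f_2(X,Z,W)+(1-\delta)c(X_0)
$$
be an element of $\mathcal F$ orthogonal to all $s$. Varying $s_1$ gives $\pi f_1+(1-\pi)f_2=(1-W)c$, so $f_1$ is free of $Y$. Varying $s_2$ gives $f_1=f_2$ where $\pi<1$. Hence $f=(1-\delta W)c$, which only changes the $c$ in $f_\alpha$.

Finally, $(1-\delta)\epsilon$ is orthogonal to functions of $\xi$. Using (8) and the form of $\Sigma$,
$$
\Omega(f_\alpha)+b^\top\Gamma b=\sigma^2(\alpha,H)+|E\{qH_1(u_\alpha-k)\}|^2 .
$$
Adding a suitable linear function of $H_1$ to $c$ removes the last term without changing $\sigma^2(\alpha,H)$. The smallest squared norm is therefore $\sigma^2(H)$. ∎

#### B.3 Proof of Theorem 2

Put $p_\alpha=(u_\alpha+k)/2$ and $d_\alpha=(u_\alpha-k)/2$. For $0<x<1$,
$$
\frac{p^2}{1-x}+\frac{d^2}x=(p+d)^2+\frac{\{xp-(1-x)d\}^2}{x(1-x)}. \tag{11}
$$
Taking $x=tr$ shows that
$$
J(\alpha,t)=K(b)+E\left(\frac{ap_\alpha^2}{1-tr}\right)+\frac{\|d_\alpha\|^2}t, \tag{12}
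$$
which is jointly convex in $(\alpha,t)$.

*Step 1: upper bound.* We have $e_\alpha=p_\alpha+(\mathrm{Id}-2\Pi_H)d_\alpha$, and $\mathrm{Id}-2\Pi_H$ is a self-adjoint isometry. Applying (11) to these two summands gives $\sigma^2(\alpha,H)\le J(\alpha,t)$ for all $H$ and $t$. Hence
$$
\sup_H\sigma^2(H)\le\inf_\alpha\sup_H\sigma^2(\alpha,H)\le\sigma_*^2 .
$$

*Step 2: a least favorable variable.* Fix $0<\eta<1/2$. The function $J$ is a strongly convex quadratic in $\alpha$, with coefficients continuous in $t$. It thus has a minimizer $(\alpha^\circ,t)$ subject to $\eta\le\kappa t\le1-\eta$. Its minimum value $J^\circ$ satisfies $\sigma_*^2\le J^\circ\le J\{0,1/(2\kappa)\}$. Put
$$
\phi=\frac{p_{\alpha^\circ}}{1-tr},\qquad\chi=\frac{d_{\alpha^\circ}}t,\qquad\Delta=\|\chi\|^2-\|r\phi\|^2=-\frac{\partial J}{\partial t}(\alpha^\circ,t).
$$
Optimality in $t$ shows that $\Delta>0$ only if $\kappa t=1-\eta$, and that $\Delta<0$ only if $\kappa t=\eta$. Optimality in $c$ shows that $\chi+r\phi$ is orthogonal to all functions of $X_0$.

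Let $\epsilon_1,\epsilon_2$ be independent random signs, independent of all other variables, and set
$$
\phi'=\phi+\gamma_11\{r\ge(1-\eta)\kappa\}\epsilon_1,\qquad\chi'=\chi+\gamma_2\epsilon_2 .
$$
Choose $\gamma_1,\gamma_2>0$ so that $\|r(\phi'-\phi)\|^2=\Delta_++\eta$ and $\|\chi'-\chi\|^2=\Delta_-+\eta$. Then $\|r\phi'\|=\|\chi'\|$. Take
$$
H_2=\chi'-r\phi' .
$$
The sum $\chi'+r\phi'$ is orthogonal to both $H_1$ and $H_2$. Therefore $(\mathrm{Id}-2\Pi_H)(r\phi')=\chi'$.

Since $e_\alpha^2\ge2\phi'e_\alpha-\phi'^2$, every $\alpha$ satisfies
$$
\sigma^2(\alpha,H)\ge K(b)+2\langle r\phi,p_\alpha\rangle+2\langle\chi,d_\alpha\rangle-E(a\phi^2)-E\{a(\phi'-\phi)^2\}.
$$
The right side is convex in $\alpha$ and has the same gradient at $\alpha^\circ$ as $J(\cdot,t)$. It is thus minimized at $\alpha^\circ$. Using $E(a\phi^2)=E\{ap_{\alpha^\circ}^2/(1-tr)\}+t\|r\phi\|^2$, we obtain
$$
\sigma^2(H)\ge J^\circ+t\Delta-\frac{\Delta_++\eta}{(1-\eta)\kappa}.
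$$

- If $\Delta>0$, the terms involving $\Delta$ sum to $-t\Delta\{(1-\eta)^{-2}-1\}$, and $t\Delta\le t\|\chi\|^2\le J^\circ$.
- If $\Delta<0$, then $t|\Delta|\le t\|r\phi\|^2\le\eta E(a\phi^2)\le\eta J^\circ/(1-\eta)$.

In every case, $\sigma^2(H)\ge\sigma_*^2-O(\eta)$.

*Step 3: making the variable diffuse.* The variable just constructed has the form $h_0(L)+h_1(L)\epsilon_1+\gamma_2\epsilon_2$. Replace $h_0$ and $h_1$ by smooth functions of $L$ that converge to them in mean square. Add $\epsilon/n$, where $\epsilon$ is independent with density $\frac{15}{16}(1-x^2)_+^2$. This defines $H^{(n)}\in\mathcal H$.

Given $\delta=1$, $T=(X,Y,Z,R)$ and the two signs, the joint density of $(V,H_2^{(n)})$ is $\mu(v\mid T)$ times a translate of the density of $\epsilon/n$. The translation is Lipschitz in $v$, and the latter density has a compactly supported Lipschitz square root. By Condition 3, the square root of the joint density is absolutely continuous in $v$, with a square-integrable derivative. Mixing over the four sign patterns preserves this property. Hence $H^{(n)}$ is diffuse.

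Because $\gamma_2>0$, the variable $H_2$ has a nonzero component orthogonal to all functions of $L$. It follows that $\Pi_{H^{(n)}}\to\Pi_H$ in operator norm. It also follows that, for some $C$ and all functions $f$ of $L$,
$$
\|f-\Pi_{H_1}f\|\le C\|f-\Pi_Hf\|.
$$
The difference $\Pi_{H^{(n)}}-\Pi_H$ vanishes on the span of $H_1$. Taking $f=u_\alpha-k$, for which $f-\Pi_Hf=e_\alpha-k$, gives
$$
\|e_\alpha^{(n)}-e_\alpha\|\le o(1)(\|e_\alpha\|+\|k\|)
$$
uniformly in $\alpha$. Thus $\liminf_n\sigma^2(H^{(n)})\ge\sigma^2(H)$. Letting $\eta\to0$ proves the equalities.

*Step 4: uniqueness.* Put $\bar u_\alpha=m-c-b^\top D$. The variables $u_\alpha-\bar u_\alpha$ and $k$ are free of $\alpha$ and have mean zero given $(X,Z,W)$. By (12),
$$
J(\alpha,t)=K(b)+\tfrac14E(a\bar u_\alpha^2)+E\{a\bar u_\alpha^2/\varphi(tr)\}+J_1(t),\qquad\varphi(x)=\frac{4x(1-x)}{1-x(1-x)},
$$
where $J_1$ is convex. On $(0,1)$ we have $\varphi''(x)=-24x(1-x)/\{1-x(1-x)\}^3<0$. The third term is therefore jointly convex in $(\alpha,t)$, and the infimum over $t$ of the last two terms is convex in $\alpha$.

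The first two terms are strongly convex in $\alpha$. Hence $J(\alpha)$ is strongly convex. Being locally bounded, it is also continuous, and it has a unique minimizer on each closed subspace. ∎

#### B.4 Proof of Corollary 1

(i) The inequality follows from (4). If equality holds, then $\alpha_*=\alpha_0$ and the penalty at $\alpha_0$ has infimum zero. The penalty is at least $E[a\{(2tr-1)u_{\alpha_0}+k\}^2]$, which is continuous on $[0,1/\kappa]$ and must therefore vanish at some $t_0$.

Conversely, if $k=(1-2t_0r)u_{\alpha_0}$, the penalty is
$$
E\left\{\frac{(t-t_0)^2\,ar\,u_{\alpha_0}^2}{t(1-tr)}\right\}.
$$
This tends to zero as $t\to t_0$. At the endpoint $t_0=1/\kappa$, use $(t_0-t)r\le1-tr$.

(ii) If $k=0$ and $r$ has no atoms, the condition in (i) forces $u_{\alpha_0}=0$. By Condition 3, this covers raking. If $r$ is constant, the condition holds with $t=1/(2\kappa)$.

The function $r(w)=w(w-1)g'(w)$ is constant exactly when $g$ is affine in $\log(1-1/w)$. Otherwise it is strictly monotone on some interval. Equality then fails for any population with weights in that interval and $u_{\alpha_0}\ne0$.

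(iii) The first bound follows from (12) and $1/t>\kappa$. For the second, take $\alpha=\alpha_0$ and $t=1/(\kappa+\kappa_0)$, for which $4tr(1-tr)\ge4\kappa\kappa_0/(\kappa+\kappa_0)^2$. ∎

#### B.5 Proof of Theorem 3

By (5), $\tilde W_i-W_i=O_p(N^{-1/2})$ uniformly over the sample. In particular, $\hat\kappa\to\kappa$ in probability.

The estimator is affine in $\alpha$. Its slopes are $N^{-1}\sum_i(1-\delta_i\tilde W_i)B(X_{0i})$ and $\tilde\tau-N^{-1}\sum_i\delta_i\tilde W_iD_i$, and both are $O_p(N^{-1/2})$.

The function $\hat J(\alpha)$ dominates the empirical version of $b^\top\Gamma b+E(au_\alpha^2)$, whose quadratic part has a positive definite limit. Since $\hat J(\hat\alpha)\le\hat J(0)=O_p(1)$, we have $\hat\alpha=O_p(1)$. Thus $\hat\theta$ has the same limit as the estimator with $\alpha=0$. Writing $\pi^*$ and $m^*$ for the limits of the working models, this limit is
$$
\theta+E\{(\pi/\pi^*-1)(m-m^*)\}.
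$$
It equals $\theta$ if either model is correct.

Now suppose that both are correct. In (12), put $x=\kappa t$. Moving $x$ to the nearest point of $[\eta,1-\eta]$ multiplies each term by at most $(1-\eta)^{-1}$. The same is true for $\hat J$, with $x=\hat\kappa t$. For fixed $\alpha$, the law of large numbers gives uniform convergence on $[\eta,1-\eta]$. Letting $\eta\to0$ shows that $\hat J(\alpha)\to J(\alpha)$ in probability.

Pointwise convergence in probability of convex functions implies uniform convergence on compact sets, and convergence of minimizers when the limit has a unique minimizer (Andersen and Gill, 1982, Appendix II). By Step 4 of §B.3, $\hat\alpha\to\alpha_B$ and $\hat\sigma^2\to J(\alpha_B)$.

When both models are correct, the derivative of $\delta WY^\dagger$ in $\beta$ has mean zero. Taylor expansion then gives $\hat\theta=\tilde\theta_{\alpha_B}+o_p(N^{-1/2})$. These conclusions extend to $P_{s,H}$ by contiguity of the laws of the complete data. Theorem 1(i), Theorem 2 and the continuity of $J$ finish the proof. ∎

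#### B.6 Proof of Theorem 4

(i) By Theorem 1(iii), the scaled length also converges to $2z\sigma$ under $P_{s,H}$ for diffuse $H$. For $\varepsilon>0$, the midpoint $T_N$ therefore satisfies
$$
\limsup_NP_{s,H}(N^{1/2}|T_N-\theta_s|>z\sigma+\varepsilon)\le2\{1-\Phi(z)\}
$$
for every $s$. Theorem 1(ii), with $\mathcal L(x)=1(|x|>z\sigma+\varepsilon)$, gives $z\sigma+\varepsilon\ge z\sigma(H)$. Let $\varepsilon\to0$ and apply Theorem 2.

(ii) By Theorem 1(iii), the estimator still equals $\tilde\theta_{\alpha_0}+o_p(N^{-1/2})$ under a diffuse calibration, and its variance estimator still converges to $\sigma_0^2$. By Theorem 1(i), the limiting coverage is $2\Phi\{z\sigma_0/\sigma(\alpha_0,H)\}-1$. Since $\sigma^2(\alpha_0,H)\ge\sigma^2(H)$, Theorem 2 gives the result. ∎

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* 10, 1100–1120.

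Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. *Biometrika* 62, 121–128.

Chen, T.-C., Clark, J., Riddles, M. K., Mohadjer, L. K. and Fakhouri, T. H. I. (2020). National Health and Nutrition Examination Survey, 2015–2018: sample design and estimation procedures. *Vital Health Stat.* 2(184).

Chiba, H. and Morikawa, K. (2026). Semiparametric efficient inference under non-informative complex survey designs. arXiv:2609.17288.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Am. Statist. Assoc.* 87, 376–382.

Hu, W., Wang, R., Li, W. and Miao, W. (2022). Paradoxes and resolutions for semiparametric fusion of individual and summary data. arXiv:2210.00200.

Kwon, Y., Kim, J. K. and Qiu, Y. (2024). Debiased calibration estimation using generalized entropy in survey sampling. arXiv:2404.01076.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16, 483–520.

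Lumley, T. (2024). Making use of pre-calibrated weights. Vignette of the R package *survey*.

Montanari, G. E. (1987). Post-sampling efficient QR-prediction in large-sample surveys. *Int. Statist. Rev.* 55, 191–202.

Moré, J. J. and Sorensen, D. C. (1983). Computing a trust region step. *SIAM J. Sci. Statist. Comput.* 4, 553–572.

Morikawa, K., Beppu, K. and Aida, W. (2023). Efficient multiple-robust estimation for nonresponse data under informative sampling. arXiv:2311.06719.

Morikawa, K., Terada, Y. and Kim, J. K. (2025). Semiparametric adaptive estimation under informative sampling. *Ann. Statist.*; arXiv:2208.06039.

Prokhorov, Yu. V. (1952). A local theorem for densities. *Dokl. Akad. Nauk SSSR* 83, 797–800.

Shook-Sa, B. E., Kott, P. S., Berzofsky, M. E., Couzens, G. L., Moore, A., Lee, P., Langton, L. and Planty, M. (2017). Assessing alternative precision measures when adjusting for conditional bias at the subnational level through calibration weighting. *Survey Research Methods* 11, 405–414.

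van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
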